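# ON THE SETS OF WEAK SHARP MINIMA OF FINITE MAXIMA OF SMOOTH FUNCTIONS

Claude

*Autonomous unpublished manuscript*

**Abstract**

We characterize the closed sets $S\subset\mathbb R^n$ which, near a given point, are sets of weak sharp minimizers of order $m$ for some maximum of finitely many functions of class $C^{k,1}$. The characterization rests on a finiteness principle. If, on every set of at most $\kappa(n,k,p)$ points, a maximum of $p$ functions of $C^{k,1}$ norm at most one can be placed between two given functions, then a maximum of $p'(n,k,p)$ functions of bounded norm can be placed between them everywhere. We prove this principle for vector-valued maps under convex constraints. For $m=1$ and strictly differentiable functions, we also describe the sets $S$ explicitly through the Mordukhovich normal cone.

**Keywords and phrases:** weak sharp minimizer of order $m$, maximum function, finiteness principle, smooth selection, normal cone.

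**2020 Mathematics Subject Classification:** 49J52; 90C31; 26B35; 52A35.

## 1 Introduction

A weak sharp minimum involves two objects: a set of minimizers, and a function which grows at a prescribed rate away from that set. Consider the program

$$\min\{f(x)\mid x\in C\},\tag{1}$$

where $f:\mathbb R^n\to\mathbb R$ and $C\subset\mathbb R^n$. The following notion comes from [16]; order one was studied earlier by Burke and Ferris [6].

**Definition 1.** Let $f$ be constant on a closed set $S\subset C$, and let $m\ge1$. A point $\bar x\in S$ is a *weak sharp local minimizer of order $m$* for (1) if, for some $\beta>0$,

$$f(x)-f(\bar x)\ge\beta\operatorname{dist}^m(x,S)\quad\text{for all }x\in C\text{ near }\bar x.$$

For $C=\mathbb R^n$, we speak of such a minimizer *for $f$*.

Studniarski [15] characterized weak sharp local minimizers of order one for

$$f(x):=\max\{f_i(x)\mid i=1,\dots,p\},\tag{2}$$

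where the $f_i$ are strictly differentiable. Order two was studied by Bonnans and Ioffe [4], and error bound moduli for more general maximum functions by Li, Meng and Yang [11]. All these results test a given function.

In the criterion of [15], however, $S$ is an arbitrary closed set, and the $f_i$ enter only through their gradients at $\bar x$ and their active indices on $S$. This suggests asking which sets $S$ can occur at all. Equivalently, when can a set be described by finitely many smooth inequalities which satisfy an error bound with exponent $1/m$? Geometric consequences of smooth descriptions are known (see [3], [10]), but we know of no earlier characterization.

We answer this question for every $m\ge1$ and every class $C^{k,1}$, $k\ge1$ (Theorem 12). The answer is a test on sets of boundedly many points. For strictly differentiable $f_i$, only $m=1$ imposes a restriction on $S$, and there we obtain an explicit geometric criterion (Theorem 15).

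The main result behind Theorem 12 is Theorem 10. It carries the finiteness principle of Fefferman, Israel and Luli [9] from a single map to finitely many maps, which share one constraint and may divide another among themselves. Its constants are very large, and we make no attempt to optimize them.

Section 2 recalls what is known for one function and explains why it does not suffice. Section 3 contains the finiteness principle. It is applied to program (1) in Section 4, and Section 5 deals with order one.

We write $\|\cdot\|$ for the Euclidean norm, $B(x,r)$ for a closed ball, and $\#E$ for the number of elements of $E$. For a measure $\mu$, we put $\mu(\varphi):=\int\varphi\,d\mu$.

**Definition 2.** The space $C^{k,1}(\mathbb R^n,\mathbb R^d)$ consists of the maps $F$ whose derivatives of order at most $k$ are bounded and Lipschitzian. The norm $\|F\|_{k,1}$ is the largest of these bounds and Lipschitz constants. The Taylor polynomial of $F$ at $x$ of degree $k$ is denoted by $J_xF$.

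## 2 Review of results for a single function

Finiteness principles for smooth interpolation were conjectured by Brudnyi and Shvartsman [5] and proved in general by Fefferman [8]. We need the version with convex constraints.

**Theorem 3** [9, Theorem 3(B) of the arXiv version]**.** *There exist $q\ge2$ and $\Lambda_0$, depending only on $n,d,k$, with the following property. Let $X\subset\mathbb R^n$, and let $A(x)\subset\mathbb R^d$, $x\in X$, be closed convex sets. Suppose that, for each $E\subset X$ with $\#E\le q$, some $F$ with $\|F\|_{k,1}\le M$ satisfies $F(x)\in A(x)$ on $E$. Then some $F$ with $\|F\|_{k,1}\le\Lambda_0M$ satisfies $F(x)\in A(x)$ on $X$.*

We also use Whitney's extension theorem ([18], [14, Chapter VI]). Polynomials $P_x$, $x\in E$, of degree at most $k$ which satisfy

$$\|\partial^\alpha P_x(x)\|\le M,\qquad\|\partial^\alpha(P_x-P_y)(x)\|\le M\|x-y\|^{k+1-|\alpha|}\quad(x,y\in E,\ |\alpha|\le k)\tag{3}$$

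are the Taylor polynomials of some $F$ with $\|F\|_{k,1}\le cM$, where $c=c(n,d,k)$. The converse follows from Taylor's formula.

Moreover, every nonempty closed set $Z$ has a *regularized distance* $d_Z$ [14, Chapter VI]. This function is smooth outside $Z$ and satisfies $\operatorname{dist}(\cdot,Z)\le d_Z\le c\operatorname{dist}(\cdot,Z)$ and $|\partial^\alpha d_Z|\le c_\alpha\operatorname{dist}(\cdot,Z)^{1-|\alpha|}$.

The last tool is a standard bound from Vapnik–Chervonenkis theory. Put $\theta(t):=\min\{1,\max\{0,t\}\}$.

**Theorem 4** [17, Lemmas 2.6.15, 2.6.18 and Theorem 2.6.7]**.** *For each $D$ and $\eta>0$, there is $n_0=n_0(D,\eta)$ with the following property. If $V$ is a linear space of real functions on a finite probability space and $\dim V\le D+1$, then $\{\theta\circ g\mid g\in V\}$ can be divided into at most $n_0$ classes of $L^1$-diameter at most $\eta$.*

Theorem 3 does not apply to (2), because a lower bound for a maximum is not a convex constraint on $(f_1,\dots,f_p)$. At each point, one must decide which function will meet the bound, and decisions made on different finite sets may be incompatible. In fact, the direct analogue of Theorem 3 is false.

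**Example 5.** Let $(\varrho,\vartheta,z)$ be cylindrical coordinates in $\mathbb R^3$. For $R\ge3$, let $X$ be the solid torus $(\varrho-R)^2+z^2\le1$, and put

$$g:=(\varrho-R)\cos(\vartheta/2)+z\sin(\vartheta/2).$$

The function $|g|$ is single-valued. Any set of at most $R$ points misses an open sector of angle $2\pi/R$. Cutting off a branch of $g$ inside this sector and away from $X$, we obtain two functions whose maximum equals $|g|$ on that set. Their $C^{k,1}$ norms are bounded independently of $R$.

However, $|g|$ is not a maximum of two $C^1$ functions on $X$. Along the central circle, their gradients would have to be $\nabla g$ and $-\nabla g$, and these unit vectors are interchanged after one turn.

## 3 Finite maxima of smooth functions

We will show that the analogue becomes true if the number of functions may increase by a bounded amount. The proof needs four lemmas.

The first uses the shifted grids of Chan [7]. Let $G:=2nq^2+1$. For $0\le j<G$, the *$j$-th grid* consists of the cubes

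$$2^{-i}\big(z+[0,1)^n\big)+(j/G)(1,\dots,1),\qquad i=0,1,2,\dots,\quad z\in\mathbb Z^n.$$

**Lemma 6.** *For each set of at most $q$ points, there is a grid in which any two of the points $x\ne y$ with $\|x-y\|<1/G$ lie in a common cube of side at most $2G\|x-y\|$.*

**Proof.** For such a pair, take the largest $i$ with $\|x-y\|<2^{-i}/G$. Since $G$ is odd, the numbers $2^{-i}z+j/G$, where $z\in\mathbb Z$ and $0\le j<G$, are distinct multiples of $2^{-i}/G$. In each coordinate, at most one of them lies between $x$ and $y$. Thus the cubes of side $2^{-i}$ separate $x$ from $y$ in at most $n$ grids. All pairs together exclude fewer than $G$ grids. ∎

**Lemma 7.** *Let $x_1,\dots,x_l$ be distinct points. Suppose that $\|F_i\|_{k,1}\le M$ and*

$$\|\partial^\alpha(F_i-F_j)(x_i)\|\le M\|x_i-x_j\|^{k+1-|\alpha|}\quad\text{for all }i,j\text{ and }|\alpha|\le k.$$

*Then there is $F$ with $\|F\|_{k,1}\le c(n,d,k)M$ such that $F(x_i)=F_i(x_i)$ for all $i$, and $F(x)\in\operatorname{conv}\{F_1(x),\dots,F_l(x)\}$ for all $x$.*

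**Proof.** Let $r(x):=\min_i\|x-x_i\|$, and let $\{\chi_Q\}$ be a Whitney partition of unity on $\{r>0\}$ [14, Chapter VI]. It has bounded overlap, and $|\partial^\alpha\chi_Q|\le cr^{-|\alpha|}$. Put $F:=\sum_Q\chi_QF_{i(Q)}$, where $x_{i(Q)}$ is a point nearest to $Q$. Then $F=F_i$ in a punctured neighborhood of $x_i$, and we set $F(x_i):=F_i(x_i)$.

If $\|x-x_i\|\le2r(x)$ and $x\in\operatorname{supp}\chi_Q$, then $\|x-x_{i(Q)}\|\le cr(x)$. Taylor's formula gives

$$\|\partial^\alpha(F_{i(Q)}-F_i)(x)\|\le cM\min\{1,r(x)\}^{k+1-|\alpha|}$$

for $|\alpha|\le k$, and almost everywhere for $|\alpha|=k+1$. It remains to apply the Leibniz rule to $F-F_i=\sum_Q\chi_Q(F_{i(Q)}-F_i)$. ∎

The next two lemmas concern a finite rooted tree. We write $w\subset u$ if the node $w$ is $u$ or a descendant of $u$. For a leaf $a$, we write $a\in w$ in place of $a\subset w$.

**Lemma 8.** *Suppose that each node $w$ carries a pseudometric $\delta_w$ on its leaves, and that $\delta_u\le\delta_w$ whenever $w\subset u$. Fix $\gamma>0$. A chain of length $h$ consists of nodes $w_1\supset\dots\supset w_h$ and leaves $a_i\in w_i$ such that*

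$$\delta_{w_i}(a_i,a_j)>\gamma\quad\text{for }i<j.$$

*If no chain is longer than $h$, then the leaves can be colored with $2^{h-1}$ colors so that $\delta_w(a,b)\le2\gamma$ whenever $a,b\in w$ have the same color.*

**Proof.** We prove this by induction on $h$ for any set $Y$ of leaves which contains no chain longer than $h$. For $h=1$, one color suffices.

Let $h>1$. Call $w$ *wide* if $Y$ contains $b,b'\in w$ with $\delta_w(b,b')>2\gamma$. For each maximal wide node $w$, choose such $b,b'$. Divide the leaves of $w$ which belong to $Y$ into two parts: those at $\delta_w$-distance greater than $\gamma$ from $b$, and the rest. The latter are at distance greater than $\gamma$ from $b'$.

A chain in either part can be lengthened: replace all its nodes above $w$ by $w$, and put $(w,b)$ or $(w,b')$ in front. Hence each part can be colored with $2^{h-2}$ colors. Use disjoint palettes for the two parts, and the same two palettes for all $w$. Color the remaining leaves arbitrarily. Every node either lies below a maximal wide node, where the inductive hypothesis applies, or is not wide. ∎

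The following lemma reconciles the decisions made on different finite sets. Let $\Omega$ be a finite set, $\Delta$ the simplex of probability measures on $\Omega$, and $\xi_1,\xi_2,\dots$ independent symmetric signs.

**Lemma 9.** *Suppose that each node $w$ carries a nonempty compact convex symmetric set $\Phi_w\subset\mathbb R^\Omega$, and that $\Phi_u\subset\Phi_w$ whenever $w\subset u$. Put*

$$\rho_w(\mu,\mu'):=\max\{\mu(\varphi)-\mu'(\varphi)\mid\varphi\in\Phi_w\}.$$

*Assume that, for some integer $t\ge2$ and some $\varepsilon>0$,*

$$\mathbb E\max_{F\in\Omega}\frac1t\sum_{i=1}^t\xi_i\varphi_i(F)\le\varepsilon\quad\text{for all }w\text{ and }\varphi_1,\dots,\varphi_t\in\Phi_w.\tag{4}$$

*Let compact convex sets $\Delta_a\subset\Delta$ be assigned to the leaves, so that any $t^t$ or fewer of them have a common point. Then there exist $\mu_a\in\Delta_a$ such that $\rho_w(\mu_a,\mu_b)\le16\varepsilon$ whenever $a,b\in w$.*

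**Proof.** A *system of order $l$* is a decreasing map $E\mapsto\mathcal M(E)$ from sets of leaves to compact convex subsets of $\Delta$, with $\mathcal M(E)\ne\emptyset$ for $\#E\le l$. The system $\mathcal M_0(E):=\Delta\cap\bigcap_{a\in E}\Delta_a$ has order $t^t$.

Given a system of order $tl$, call $\sigma\in\Delta$ a *center at $w$* if

$$\mathcal M^{\sigma,w}(E):=\{\mu\in\mathcal M(E)\mid\rho_w(\mu,\sigma)\le2\varepsilon\}$$

is a system of order $l$. A center at $w$ is also a center at every $u\supset w$.

*Step 1: centers exist.* This is a dimension-free Helly theorem in the spirit of [1]. Suppose that there is no center at $w$. By the minimax theorem, for each $\sigma$ there exist $E$ with $\#E\le l$ and $\varphi\in\Phi_w$ such that the function

$$g:=\varphi-\max\{\mu(\varphi)\mid\mu\in\mathcal M(E)\}$$

satisfies $\sigma(g)>2\varepsilon$. Since $\Delta$ is compact, finitely many such functions suffice. A second application of the minimax theorem gives a random choice $g$ among them with $\mathbb Eg(F)>2\varepsilon$ for every $F\in\Omega$.

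Let $g_1,\dots,g_t$ be independent copies of $g$, with associated sets $E_1,\dots,E_t$. By symmetrization and (4),

$$\mathbb E\max_F\Big(\mathbb Eg(F)-\frac1t\sum_ig_i(F)\Big)\le2\,\mathbb E\max_F\frac1t\sum_i\xi_ig_i(F)\le2\varepsilon.$$

Here the constants subtracted from the functions $\varphi$ contribute zero to the middle expectation. Hence, for some outcome, $\sum_ig_i>0$ everywhere on $\Omega$. But any $\mu$ in the nonempty set $\mathcal M(\bigcup_iE_i)$ satisfies $\mu(g_i)\le0$ for all $i$, a contradiction.

*Step 2: splitting.* We descend the tree, starting with $\mathcal M_0$ at the root. Suppose that the current system has centers $\sigma^+,\sigma^-$ at the current node $w$ with $\rho_w(\sigma^+,\sigma^-)>6\varepsilon$. Then we *split*, that is, we replace the system by

$$\mathcal M'(E):=\tfrac12\mathcal M^{\sigma^+,w}(E)+\tfrac12\mathcal M^{\sigma^-,w}(E)\subset\mathcal M(E).$$

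Its order is the previous order divided by $t$. We repeat this at $w$ as long as possible, and then pass the system to the children of $w$.

We claim that $t$ splittings cannot occur along one path. In particular, the order never falls below $t$. Suppose that they occur at $w_1\supset\dots\supset w_t$. For the $i$-th splitting, there are $\varphi_i\in\Phi_{w_i}\subset\Phi_{w_t}$ and $c_i\in\mathbb R$ such that

$$\pm(\mu(\varphi_i)-c_i)>\varepsilon$$

for all measures $\mu$ in its half marked $\pm$.

The last system has order one, so its value at $\emptyset$ contains some $\mu$. Write $\mu$ as the mean of two measures from the halves of the last splitting. Decompose each of these according to the preceding splitting, and continue. We obtain measures $\mu_\xi$, $\xi\in\{-1,1\}^t$, whose average over $\xi_1,\dots,\xi_{i-1}$ belongs to the half $\xi_i$ of the $i$-th splitting. Therefore $\mathbb E[\xi_i\mu_\xi(\varphi_i)]>\varepsilon$ for each $i$. Averaging over $i$ contradicts (4).

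*Step 3: choice of the measures.* Let $\mathcal M_w$ be the final system at $w$, and let $\sigma_w$ be one of its centers at $w$. For each leaf $a$, choose $\mu_a\in\mathcal M_a^{\sigma_a,a}(\{a\})\subset\Delta_a$. It suffices to show that $\rho_w(\mu_a,\sigma_w)\le8\varepsilon$ for $a\in w$.

If no splitting occurs strictly below $w$ on the path to $a$, then $\sigma_a$ is a center of $\mathcal M_w$ at $w$. Thus $\rho_w(\sigma_a,\sigma_w)\le6\varepsilon$, and the estimate follows.

Otherwise, the centers $\sigma^\pm$ used in the first such splitting are centers of $\mathcal M_w$ at $w$. All measures in both halves are then within $8\varepsilon$ of $\sigma_w$ for $\rho_w$. So are their means, and $\mu_a$ is one of these means. ∎

We can now prove the main result. The passage from finite solutions to measures, and from measures to a bounded family, is inspired by Alon and Kleitman [2]. The sets $\Gamma_a^j$ below are the centerpoint regions which go back to Rado [12]; they play the role of the successive refinements in [9].

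**Theorem 10.** *For all $n,d,p\ge1$ and $k\ge0$, there exist integers $\kappa,p'$ and a number $\Lambda$, depending only on $n,d,k,p$, with the following property.*

*Let $X\subset\mathbb R^n$, and let $A(x)\subset H(x)\subset\mathbb R^d$, $x\in X$, be closed convex sets. Call a finite family of maps $F_i\in C^{k,1}(\mathbb R^n,\mathbb R^d)$ a solution on $E\subset X$ if, for each $x\in E$,*

$$F_i(x)\in H(x)\ \text{ for all }i,\qquad F_i(x)\in A(x)\ \text{ for at least one }i.$$

*Suppose that each $E\subset X$ with $\#E\le\kappa$ has a solution consisting of $p$ maps of norm at most $M$. Then $X$ has a solution consisting of $p'$ maps of norm at most $\Lambda M$.*

**Proof.** By scaling, let $M=1$. We may also assume that $X$ is finite. Indeed, the $p'$-tuples of norm at most $\Lambda$ form a compact set for pointwise convergence, and the condition at each $x$ defines a closed subset.

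Let $\mathcal P$ be the space of $\mathbb R^d$-valued polynomials of degree at most $k$, and let $D:=\dim\mathcal P$. With $q$ from Theorem 3 and $n_0=n_0(D,\eta)$ from Theorem 4, put

$$\lambda_j:=(2D+2)^{-j},\qquad\eta:=\frac{\lambda_q}{691p},\qquad t:=\lceil n_0/\eta^2\rceil,\qquad\kappa:=t^t+qp^{t^t}.$$

All constants $c,c_1,c_2$ below depend only on $n,d,k,p$.

*Step 1: the shared constraint.* Let $E\subset X$ and $\#E\le t^t$. We claim that there is $\pi:E\to\{1,\dots,p\}$ with this property: for each $i$ and each $Y\subset X$ with $\#Y\le q$, some map of norm at most one takes values in $A(x)$ on $\pi^{-1}(i)$ and in $H(x)$ on $Y$.

Otherwise, every $\pi$ fails for some index and some set $Y_\pi$. The set $E\cup\bigcup_\pi Y_\pi$ has at most $\kappa$ points. A solution on it defines a map $\pi$ which does not fail for $Y_\pi$, a contradiction.

By Theorem 3, $E$ therefore has a solution consisting of $p$ maps of norm at most $\Lambda_0$ which take values in $H(x)$ for *all* $x\in X$. Choose one such solution for each $E$, and let $\Omega$ be the finite set of all the chosen maps. For $a\in X$, put

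$$\Omega_a:=\{F\in\Omega\mid F(a)\in A(a)\},\qquad\Delta_a:=\{\mu\in\Delta\mid\mu(\Omega_a)\ge1/p\}.$$

Any $t^t$ or fewer of the sets $\Delta_a$ have a common point, namely the mean of the $p$ point masses at a solution.

*Step 2: consistent measures.* Fix a grid and one of its unit cubes which meets $X$. Its subcubes which meet $X$, down to a generation which separates the points of $X$, form a tree. We identify the leaves with the corresponding points of $X$.

For a cube $u$ of side $r_u$, put $|P|_u:=r_u^{-k-1}\sup_{x\in u}\|P(x)\|$. Taylor's formula and the equivalence of norms on $\mathcal P$ give

$$|J_xF-J_yF|_u\le c_1\qquad(F\in\Omega,\ x,y\in u),\tag{5}$$

$$|P|_u\le c_2|P|_w\quad(w\subset u),\qquad\|\partial^\alpha P(x)\|\le c_2r_u^{k+1-|\alpha|}|P|_u\quad(x\in u).\tag{6}$$

Let $L:=c_1/\eta$. Define $\Psi_w$ as the set of all functions on $\Omega$ of the form

$$\psi(F)=\theta(\ell(J_xF)),$$

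where $x\in u$ for some node $u\supset w$, and $\ell:\mathcal P\to\mathbb R$ is affine and Lipschitzian of rank $1/L$ for $|\cdot|_u$. Then $\Psi_u\subset\Psi_w$ for $w\subset u$. Fix $x_w\in w$. By (5), replacing $x$ by $x_w$ changes $\psi$ by at most $\eta$.

Let $\Phi_w$ be the closed convex hull of the functions $\pm|\psi-\psi'|$, where $\psi,\psi'\in\Psi_w$. We verify (4) with $\varepsilon=7\eta$. Its left-hand side is continuous, convex and even in each $\varphi_i$. So we may take $\varphi_i=|\psi_i-\psi_i'|$.

Let $\ell_1,\dots,\ell_{2t}$ be the affine functions involved. The vectors $(\ell_j(P))_{j\le2t}$, $P\in\mathcal P$, span a space of dimension at most $D+1$. Apply Theorem 4 to this space, with the uniform measure on the $2t$ indices, and classify each $F$ by $P=J_{x_w}F$. This divides $\Omega$ into at most $n_0$ classes, within which

$$\frac1t\sum_i|\varphi_i(F)-\varphi_i(F')|\le2\eta+4\eta.$$

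The term $4\eta$ accounts for the change of base points. For a fixed $F$, the variable $t^{-1}\sum_i\xi_i\varphi_i(F)$ has second moment at most $1/t$. Taking one representative from each class, we bound the left-hand side of (4) by $6\eta+\sqrt{n_0/t}\le7\eta$.

Lemma 9 now gives $\mu_a\in\Delta_a$ such that

$$\mu_a(|\psi-\psi'|)\le\mu_b(|\psi-\psi'|)+112\eta\qquad(a,b\in w,\ \psi,\psi'\in\Psi_w).\tag{7}$$

*Step 3: coloring.* Let $\nu_a$ be $\mu_a$ conditioned on $\Omega_a$, so that $\nu_a\le p\mu_a$. Put

$$\delta_w(a,b):=\sup\{|\nu_a(\psi)-\nu_b(\psi)|\mid\psi\in\Psi_w\},\qquad\tau:=115p\eta.$$

Consider a chain $(w_i,a_i)_{i\le h}$ as in Lemma 8, with $\gamma=3\tau$. After moving the base points to $x_{w_h}$, Theorem 4 divides $\Psi_{w_h}$ into at most $n_0$ classes of diameter at most $3\eta$ in $L^1(\mu_{a_h})$. If $\psi,\psi'\in\Psi_{w_j}$ belong to the same class, then (7) yields

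$$|\nu_{a_j}(\psi)-\nu_{a_j}(\psi')|\le p\,\mu_{a_j}(|\psi-\psi'|)\le\tau.\tag{8}$$

Assign a record to each $j$ as follows. For every class meeting $\Psi_{w_j}$, choose $\psi$ in the intersection and enter $\lfloor\nu_{a_j}(\psi)/\tau\rfloor$. For every other class, leave a blank.

If $i<j$ had the same record, then (8) and $\Psi_{w_i}\subset\Psi_{w_j}$ would give $\delta_{w_i}(a_i,a_j)\le3\tau$. Thus the records are distinct, and $h\le(2+1/\tau)^{n_0}$. Lemma 8 gives a coloring with boundedly many colors such that

$$\delta_w(a,b)\le690p\eta\quad\text{whenever }a,b\in w\text{ have the same color.}\tag{9}$$

*Step 4: central polynomials.* For a leaf $a$ and $1\le j\le q$, define

$$\Gamma_a^j:=\bigcap\big\{\operatorname{conv}(J_a\Omega')\ \big|\ \Omega'\subset\Omega,\ \nu_a(\Omega')>1-\lambda_j\big\},$$

where $J_a\Omega':=\{J_aF\mid F\in\Omega'\}$. These sets increase with $j$ and are contained in $\operatorname{conv}(J_a\Omega_a)$. They are nonempty by Helly's theorem, since any $D+1$ of the sets $\Omega'$ intersect.

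We claim the following. *If $a,b\in w$ have the same color, $j<q$ and $P\in\Gamma_a^j$, then there is $P'\in\Gamma_b^{j+1}$ with $|P-P'|_w\le L$.*

Suppose not. By Helly's theorem, the ball of radius $L$ about $P$ misses the intersection of at most $D+1$ of the hulls defining $\Gamma_b^{j+1}$. Hence it misses $\operatorname{conv}(J_b\Omega')$ for some $\Omega'$ with

$$\nu_b(\Omega')>1-(D+1)\lambda_{j+1}=1-\lambda_j/2.$$

Separation gives an affine function $\ell$, Lipschitzian of rank $1/L$ for $|\cdot|_w$, with $\ell(P)=0$ and $\ell\ge1$ on $J_b\Omega'$. The function $\psi(F):=\theta(\ell(J_bF))$ belongs to $\Psi_w$, and $\nu_b(\psi)>1-\lambda_j/2$.

On the other hand, let $\Omega'':=\{F\in\Omega\mid\ell(J_aF)>0\}$. Then $P\notin\operatorname{conv}(J_a\Omega'')$, so $\nu_a(\Omega'')\le1-\lambda_j$. Outside $\Omega''$, we have $\psi\le\eta$ by (5). Therefore $\nu_a(\psi)\le1-\lambda_j+\eta$, and

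$$\delta_w(a,b)>\lambda_j/2-\eta\ge\lambda_q-\eta=690p\eta.$$

This contradicts (9) and proves the claim.

*Step 5: conclusion.* Carry out Steps 2–4 in every unit cube of every grid, using one palette for each grid. Divide $X$ into classes according to the colors in all $G$ grids. The number of classes is bounded by some $p'=p'(n,d,k,p)$.

Take distinct points $a_1,\dots,a_l$, $1\le l\le q$, from one class, and choose a grid by Lemma 6. We select $P_j\in\Gamma_{a_j}^j$ successively. If $a_j$ shares no cube with an earlier point, choose $P_j$ arbitrarily. Otherwise, let $w$ be the smallest cube containing $a_j$ and an earlier point $a_i$. Since $P_i\in\Gamma_{a_i}^{j-1}$, Step 4 gives $P_j$ with $|P_i-P_j|_w\le L$.

In any cube $u$, each of our points is joined to the earliest one in $u$ by fewer than $q$ such links, all inside $u$. Hence (6) gives

$$|P_i-P_j|_u\le2qc_2L\quad\text{whenever }a_i,a_j\in u.$$

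Choose $F_j\in\operatorname{conv}\Omega_{a_j}$ with $J_{a_j}F_j=P_j$. By Lemma 6, (6) and Taylor's formula,

$$\|\partial^\alpha(F_i-F_j)(a_i)\|\le c\|a_i-a_j\|^{k+1-|\alpha|}\qquad(|\alpha|\le k)$$

when $\|a_i-a_j\|<1/G$. For the other pairs, this follows from $\|F_j\|_{k,1}\le\Lambda_0$. Lemma 7 now provides a map of norm at most $c$ which takes values in $A(a_j)$ at each $a_j$, and in $H(x)$ at every $x\in X$.

Finally, apply Theorem 3 with the sets $A(x)$ on the given class and $H(x)$ on the rest of $X$. We obtain one map of norm at most $\Lambda:=c\Lambda_0$ for each class. Together, these maps form a solution on $X$. ∎

From now on, $\kappa(n,k,p)$ denotes the constant $\kappa$ for $d=1$.

**Corollary 11.** *Let $g_-,g_+:X\to[-\infty,+\infty]$ be arbitrary functions on $X\subset\mathbb R^n$. Suppose that, on each subset of at most $\kappa(n,k,p)$ points, the inequalities*

$$g_-\le\max_if_i\le g_+\tag{10}$$

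*can be satisfied by $p$ functions with $\|f_i\|_{k,1}\le M$. Then they can be satisfied on $X$ by $p'$ functions with $\|f_i\|_{k,1}\le\Lambda M$.*

**Proof.** Take $H(x):=\{y\in\mathbb R\mid y\le g_+(x)\}$ and $A(x):=\{y\in H(x)\mid y\ge g_-(x)\}$. ∎

The case $g_-=g_+$ characterizes the functions of the form (2) with $f_i\in C^{k,1}$. Example 5 shows that we cannot take $p'=p$, however large $\kappa$ and $\Lambda$ may be.

## 4 Weak sharp minima of order $m$

We return to program (1), with an arbitrary feasible set $C$.

**Theorem 12.** *Let $S\subset C$ be closed in $\mathbb R^n$, and let $\bar x\in S$, $m\ge1$ and $k\ge1$. The following conditions are equivalent:*

(a) *there is a finite maximum $f$ of functions in $C^{k,1}(\mathbb R^n,\mathbb R)$, constant on $S$, such that $\bar x$ is a weak sharp local minimizer of order $m$ for* (1);

(b) *there exist $p\ge1$, $M>0$ and $r>0$ such that, for each $E\subset C\cap B(\bar x,r)$ with $\#E\le\kappa(n,k,p)$, one can find $p$ families $(P_{i,x})_{x\in E}$ of polynomials of degree at most $k$, each satisfying* (3), *with*

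$$\max_iP_{i,x}(x)\le0\quad(x\in E\cap S),\qquad\max_iP_{i,x}(x)\ge\operatorname{dist}^m(x,S)\quad(x\in E\setminus S).$$

**Proof.** (a) $\Longrightarrow$ (b). Take the Taylor polynomials of $(f_i-f(\bar x))/\beta$.

(b) $\Longrightarrow$ (a). Let $X:=C\cap B(\bar x,r)$. Put $(g_-,g_+):=(-\infty,0)$ on $S$, and $(g_-,g_+):=(\operatorname{dist}^m(\cdot,S),+\infty)$ elsewhere. By Whitney's theorem, the hypothesis of Corollary 11 holds with $cM$ in place of $M$. Let $f_1,\dots,f_{p'}$ satisfy (10) on $X$.

Choose a smooth function $\chi\ge0$, supported in $B(\bar x,r)$ and equal to one near $\bar x$. Then $f:=\max\{0,\chi f_1,\dots,\chi f_{p'}\}$ vanishes on $S$, and $f\ge\operatorname{dist}^m(\cdot,S)$ on $C$ near $\bar x$. ∎

For a given $E$, condition (b) asks whether one of finitely many systems of linear inequalities is consistent. The number $p$ is part of the condition and is not bounded in advance.

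For $C=\mathbb R^n$, the theorem characterizes the sets which are locally described by finitely many $C^{k,1}$ inequalities with an error bound of exponent $1/m$. For $m=1$, this error bound is the metric subregularity constraint qualification.

**Example 13.** If $m\ge k+1$, every closed set satisfies (a), as a cut-off of $d_S^{k+1}$ shows. If $m<k+1$, then (a) fails for $C=\mathbb R$, $S=\{0,1,1/2,1/3,\dots\}$ and $\bar x=0$.

Indeed, suppose that (a) holds with $p$ functions and $f(0)=0$. Consider $p(k+1)$ consecutive gaps of $S$ starting at $1/j$, where $j$ is large. Some $f_i$ is at least $cj^{-2m}$ at the midpoints of $k+1$ of these gaps, with $c>0$ independent of $j$. Since $f_i\le0$ on $S$, it has $k+1$ zeros in an interval of length $O(j^{-2})$. Rolle's theorem gives $f_i=O(j^{-2(k+1)})$ on that interval, a contradiction.

## 5 Order one and strictly differentiable functions

We now take $C=\mathbb R^n$ and consider the class studied in [15]. Functions which are strictly differentiable everywhere are precisely the $C^1$ functions. For $m>1$, the function $d_S^m$ is of this class, so only $m=1$ remains.

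**Definition 14.** A *proximal normal* to $S$ at $s$ is a nonnegative multiple of $x-s$, where $s$ is a point of $S$ nearest to $x$. The *Mordukhovich normal cone* $N(S,s)$ consists of the limits of proximal normals at points of $S$ tending to $s$. We put $N_1(s):=N(S,s)\cap B(0,1)$.

The map $N_1$ has a closed graph. The cone $N(S,s)$ contains the convex cone of *regular normals*, that is, of vectors $y$ with $\langle y,s'-s\rangle\le o(\|s'-s\|)$ for $s'\in S$ [13, Chapter 6].

A *modulus* is a continuous, strictly increasing function $\omega$ on $[0,\infty)$ with $\omega(0)=0$. We write $\operatorname{haus}$ for the Hausdorff distance, and $S_r:=S\cap B(\bar x,r)$.

**Theorem 15.** *Let $S\subset\mathbb R^n$ be closed, and let $\bar x\in S$. The following conditions are equivalent:*

(a) *there is a finite maximum $f$ of strictly differentiable functions, constant on $S$, such that $\bar x$ is a weak sharp local minimizer of order one for $f$;*

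(b) *there exist $r>0$, an integer $h\ge2$ and a modulus $\omega$ such that*

$$\langle y,s'-s\rangle\le\omega(\|s'-s\|)\,\|s'-s\|\quad\text{for all }s,s'\in S_r,\ y\in N_1(s),\tag{11}$$

*and any $h$ distinct points of $S_r$ include two points $s\ne s'$ with*

$$\operatorname{haus}(N_1(s),N_1(s'))\le\omega(\|s-s'\|).\tag{12}$$

**Proof.** (a) $\Longrightarrow$ (b). We may assume that $f=0$ on $S$, that $f\ge\operatorname{dist}(\cdot,S)$ near $\bar x$, and that one of $f_1,\dots,f_p$ is zero. Put $I(s):=\{i\mid f_i(s)=0\}$ and $\partial f(s):=\operatorname{conv}\{\nabla f_i(s)\mid i\in I(s)\}$. For $s\in S$ near $\bar x$, we claim that

$$N_1(s)\subset\partial f(s)\subset N(S,s).\tag{13}$$

Each active $f_i$ attains its maximum over $S$ at $s$. Thus its gradient is a regular normal, which gives the second inclusion.

If $y$ is a proximal normal at $s$ and $\|y\|\le1$, then, for $x$ near $s$,

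$$\langle y,x-s\rangle\le\operatorname{dist}(x,S)+O(\|x-s\|^2)\le f(x)+O(\|x-s\|^2).$$

Hence $\langle y,v\rangle\le\max_{i\in I(s)}\langle\nabla f_i(s),v\rangle$ for all $v$, that is, $y\in\partial f(s)$. Since $\partial f$ has a closed graph on $S$, the first inclusion follows.

Let $r$ be small, and let $\omega/2$ be a common modulus of continuity of the gradients on $B(\bar x,r)$. By (13), each $y\in N_1(s)$ is a convex combination $\sum_{i\in I(s)}\lambda_i\nabla f_i(s)$. The inequality $\sum\lambda_if_i(s')\le0$ then gives (11).

Among $2^p+1$ points, two satisfy $I(s)=I(s')$. For these, the vector $\sum\lambda_i\nabla f_i(s')$ belongs to $N(S,s')$ and lies within $\omega(\|s-s'\|)/2$ of $y$. Shortening it to length at most one, and interchanging $s$ and $s'$, we obtain (12).

(b) $\Longrightarrow$ (a). Let $X\subset S_r$ be finite. On the trees of cubes in each grid, apply Lemma 8 with $\gamma=1$ and

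$$\delta_w(a,b):=\operatorname{haus}(N_1(a),N_1(b))/\omega(\operatorname{diam}w).$$

The leaves of a chain pairwise violate (12), so every chain is shorter than $h$. Combining the colors from all grids and using Lemma 6, we color $X$ with boundedly many colors so that

$$\operatorname{haus}(N_1(a),N_1(b))\le2\omega(2G\sqrt n\,\|a-b\|)$$

for points of the same color with $\|a-b\|<1/G$. By Tychonoff's theorem, such a coloring exists on all of $S_r$. Thus $S_{r/2}$ is a finite union of nonempty sets $Z_j$ on each of which $N_1$ is uniformly continuous.

For $s\in S_{r/2}$, condition (11) shows that all normals at $s$ are regular. Hence $N_1(s)$ is convex. Fix $j$ and a unit vector $e$, and let $g(s)$ be the projection of $e$ onto $N_1(s)$. Then $g$ is uniformly continuous on $Z_j$. It extends continuously to $Z:=\operatorname{cl}Z_j$, and the extension satisfies $g(z)\in N_1(z)$.

Applying (11) at both $z$ and $z'$, we get $|\langle g(z),z'-z\rangle|=o(\|z'-z\|)$ uniformly on $Z$. By the $C^1$ form of Whitney's theorem [18], there is a $C^1$ function $v$ with $v=0$ and $\nabla v=g$ on $Z$.

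Expanding $v$ at a nearest point of $Z$ and using (11), we find a modulus $\omega_1$ such that

$$v(s)\le\operatorname{dist}(s,Z)\,\omega_1(\operatorname{dist}(s,Z))\quad\text{for }s\in S_r.$$

Choose a smooth $\chi\ge0$, supported in $B(\bar x,r)$ and equal to one on $B(\bar x,r/2)$. Put

$$f_{j,e}(x):=\chi(x)\Big(v(x)-\int_0^{2d_Z(x)}\omega_1(\zeta)\,d\zeta\Big).$$

The integral is a $C^1$ function which vanishes, together with its gradient, on $Z$. Consequently, $f_{j,e}$ is of class $C^1$ and nonpositive on $S$, with $f_{j,e}=0$ and $\nabla f_{j,e}=g$ on $Z$.

Let $f$ be the maximum of zero and all $f_{j,e}$, where $e$ runs through a finite $1/2$-net of the unit sphere. Then $f=0$ on $S$. To verify growth, we argue as in [15, Theorem 11].

Let $x\notin S$ be close to $\bar x$, let $s$ be a nearest point of $S$, and put $y:=(x-s)/\|x-s\|\in N_1(s)$. Choose $j$ with $s\in Z_j$, and $e$ with $\|e-y\|\le1/2$. Projections onto convex sets are nonexpansive, so $\|\nabla f_{j,e}(s)-y\|\le1/2$. Hence $\langle\nabla f_{j,e}(s),y\rangle\ge1/2$. Since finitely many continuous gradients are involved,

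$$f(x)\ge f_{j,e}(x)-f_{j,e}(s)\ge\tfrac14\operatorname{dist}(x,S)$$

for all $x$ sufficiently close to $\bar x$. ∎

Condition (11) is a uniform version of the subsmoothness introduced in [3]. By (13), condition (b) forces the normal cones near $\bar x$ to be polyhedral. The last example shows that such polyhedrality cannot replace (12), even for convex sets.

**Example 16.** Let $\bar x=0$ and

$$S:=\{x\in\mathbb R^3\mid x_2\ge0,\ x_3\ge0,\ x_2x_3\ge x_1^4\}.$$

This set is convex, because $\sqrt{x_2x_3}-x_1^2$ is concave for $x_2,x_3\ge0$. So (11) holds. The normal cone is a quadrant at the origin and a ray at every other boundary point.

For $\lambda>0$ and $t\ne0$, the normal ray at $(t,\lambda t^2,t^2/\lambda)$ is spanned by $(4t,-1/\lambda,-\lambda)$. Take $\lambda=1,\dots,h$ and let $t\to0$. The $h$ points tend to the origin, while their normal rays have distinct limits. Thus the second requirement in (b) fails for all $r$, $h$ and $\omega$. No finite maximum of strictly differentiable functions which is constant on $S$ has the origin as a weak sharp local minimizer of order one with respect to $S$.
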